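# Pricing Out Coupling Constraints in Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A game is called convex-concave if its Ky Fan (Nikaidô-Isoda) function is convex-concave. Flåm and Ruszczyński gave algorithms for such games under a joint constraint. This paper asks how many extra variables are needed to remove that constraint without losing convex-concavity. The feasible set is a convex body, and the reformulation must remain valid under linear cost perturbations of any prescribed size.

The least number of variables does not depend on the costs. If strategy profiles have dimension $N$ and the largest player controls $m$ coordinates, it is at most $N-m$. This bound is attained by a single convex quadratic inequality, although one Lagrange multiplier would preserve monotonicity. Given any factor $\alpha$, some such inequality needs $N-m$ variables even to keep play within $\alpha$ times the feasible set.

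The bound is also attained on an open dense set of convex bodies. For two players and an ellipsoidal constraint, the least number is determined exactly.

*Key words:* Normalized equilibrium, joint constraints, Ky Fan function, exact penalty, decentralization, Borsuk-Ulam theorem, factor analysis.

*Math. Subj. Classification:* 90C25, 91A10, 52A20; *JEL Classification:* C62, C72.

## 1. INTRODUCTION

Games in which players restrict each other's choices go back to Debreu (1952) and Rosen (1965). A common way to solve such a game is to replace it by one without joint restrictions. One may penalize violations [6], or add a player who sets one Lagrange multiplier for each constraint. The latter device preserves monotonicity of the marginal costs; see [5] for a survey.

The setting here is that of Flåm and Ruszczyński (2006). There is a finite set $I$ of at least two players. Player $i$ chooses $x_i$ in a Euclidean space $\mathbb X_i$ of dimension $n_i\ge1$ and incurs the cost $L_i(x)$. The profile $x=(x_i)$ must belong to a *convex body* $X\subset\mathbb X:=\prod_i\mathbb X_i$, that is, a compact convex set with nonempty interior. The game is *convex-concave* if

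$$L(x,y):=\sum_{i\in I}\,[L_i(x)-L_i(y_i,x_{-i})] \tag{1}$$

is convex in $x$ and concave in $y$. As in [7], Rosen's weights are absorbed in the costs. The class includes zero-sum polymatrix games [1] and the cost version of socially concave games [4].

The algorithms in [7] coordinate all players at every step. That paper observes that the players' subproblems separate when coupling constraints are absent, and it discusses both exact penalties and taxes based on multipliers. A natural improvement would therefore be to remove the constraint first, using a few prices, and then run the algorithms on the resulting game. For the convergence theorems to apply, that game must again be convex-concave.

We determine how far this improvement can go. Write

$$N:=\sum_i n_i,\qquad m:=\max_i n_i .$$

Let $\kappa(X)$ be the least number of extra variables in a convex-concave reformulation without coupling constraints. The designer may add players, enlarge strategy spaces and rewrite all costs. He knows the game except for a linear term in each player's cost, and he must be able to handle any prescribed bound on these terms. The results are as follows.

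- The number $\kappa(X)$ does not depend on the costs. It is achieved by one coordinator who sets prices, each player paying a tax that depends only on his own choice and those prices (Theorem 1).
- Always $\kappa(X)\le N-m$, with equality on an open dense set of convex bodies. Only product sets have $\kappa(X)=0$ (Proposition 3 and Theorem 2).
- For all dimensions $(n_i)$ and every $\alpha\ge1$, some ellipsoid $X$ needs $N-m$ variables even if play may range over $\alpha X$ (Theorem 5).
- For two players and $X=\{x^TQx\le1\}$ with $Q$ positive definite, $\kappa(X)=\min\{1+\operatorname{rank}Q_{12},\,n_1,\,n_2\}$ (Theorem 6).

Thus, with $n$ scalar players, one quadratic inequality can require $n-1$ prices in place of one multiplier.

We know of no earlier lower bound for this question. Closest in aim are Li and Marden (2010), who design local utilities to enforce coupled constraints, and the studies of minimal message spaces by Mount and Reiter (1974) and Reichelstein and Reiter (1988). In those works the obstacle is limited information or communication. Here every cost may depend on the entire profile, and the obstacle is convex-concavity itself. The method has other precedents. DeVore, Howard and Micchelli (1989) count parameters by the Borsuk-Ulam theorem. Our eigenvalue bound is a nonlinear counterpart of Guttman's (1954) bound on the number of common factors. Pass (2012) uses related signatures and ranks to bound the dimension of optimal multi-marginal transport plans.

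The bounds concern the size of reformulations, not the running time of algorithms. Section 2 gives the definitions. Section 3 reduces arbitrary reformulations to price systems, Section 4 proves the lower bounds, and Section 5 treats examples.

## 2. PRELIMINARIES

Let $|\cdot|$ be the Euclidean norm. On $\mathbb X$ we use $\|x\|:=\sum_i|x_i|$, with dual norm $\|a\|_*=\max_i|a_i|$. Write $d_X$ for the $\|\cdot\|$-distance to $X$, $\sigma_X$ for its support function, and $\mathrm{pr}_iX$ for its projection on $\mathbb X_i$. A function of $x$ is *separable* if it is a sum of functions of the single $x_i$.

Once the constraint is removed, players may leave $X$. Hence the **standing assumption**: the function (1) is finite and convex-concave near $B\times B$, where $B=\prod_iB_i\supseteq X$ is a product of compact convex sets. Then $L$ is Lipschitz near $B\times B$ [16, Theorem 35.1].

An *incentive* $a\in\mathbb X$ changes the cost of player $i$ to $L_i(x)-\langle a_i,x_i\rangle$. A point $x\in X$ is a *normalized equilibrium* for $a$ iff

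$$L(x,y)\le\langle a,x-y\rangle\quad\text{for all }y\in X. \tag{2}$$

By Ky Fan's inequality, one exists for every $a$; compare [7, Proposition 2]. Incentives represent what the designer does not know. Without them he could simply compute an equilibrium and impose it.

An *extension with $k$ extra variables* is a game of the following kind. It has a finite player set $J\supseteq I$. Player $j$ chooses from a nonempty convex set $Z_j\subseteq\mathbb X_j\times\mathbb R^{k_j}$, where $\mathbb X_j=\{0\}$ for $j\notin I$ and $\sum_jk_j\le k$. His cost $G_j$ is a real function on the product $Z:=\prod_jZ_j$. We require that

$$K(z,w):=\sum_{j\in J}[G_j(z)-G_j(w_j,z_{-j})] \tag{3}$$

be convex in $z\in Z$, and concave and upper semicontinuous in $w\in Z$. Neither smoothness nor boundedness is assumed.

The *outcome* $\pi z\in\mathbb X$ is obtained by deleting the extra variables. Call $z$ an *$a$-equilibrium* if it is a Nash equilibrium of the extension under the incentive $a$. Since $Z$ is a product, this means

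$$K(z,w)\le\langle a,\pi z-\pi w\rangle\quad\text{for all }w\in Z. \tag{4}$$

We use two notions of success, one strong and one weak.

**Definition 1.** The game can be *decoupled with $k$ variables* if for every $\Lambda>0$ there is an extension with $k$ extra variables such that, whenever $\|a\|_*\le\Lambda$, the outcomes of its $a$-equilibria are exactly the normalized equilibria for $a$.

**Definition 2.** Let $Y\supseteq X$ be a convex body. Then *$k$ variables confine play between $X$ and $Y$* if there is a number $\ell\ge0$ such that, for every $\Lambda>0$, some extension with $k$ extra variables satisfies:

- (E1) each $x\in X$ is the outcome of an $a$-equilibrium with $\|a\|_*\le\ell$;
- (E2) each $a$ with $\|a\|_*\le\Lambda$ has at least one $a$-equilibrium with outcome in $Y$.

Definition 2 does not mention the original costs. It asks only that moderate incentives can produce every feasible profile, and that strong incentives do not force play out of $Y$.

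The following lemma adapts the implication (b) $\Rightarrow$ (c) of [7, Proposition 4]. Its proof is the classical argument of Minty.

**Lemma 1.** (Reversed equilibrium inequality) *If $z$ is an $a$-equilibrium, then $K(w,z)\ge\langle a,\pi w-\pi z\rangle$ for all $w\in Z$.*

**Proof.** Put $K^a(z,w):=K(z,w)-\langle a,\pi z-\pi w\rangle$ and $z_t:=z+t(w-z)$ for $t\in(0,1)$. Then

$$0=K^a(z_t,z_t)\le tK^a(w,z_t)+(1-t)K^a(z,z_t)\le tK^a(w,z_t).$$

So $K^a(w,z_t)\ge0$. Let $t\downarrow0$ and use upper semicontinuity. $\square$

Two standard tools will recur. The *minimax theorem* [19] gives $\min\max=\max\min$ on a product of compact convex sets, for a function that is convex and continuous in the first variable, and concave and upper semicontinuous in the second. The *Borsuk-Ulam theorem* [11] says that every continuous map from the sphere $S^k$ to $\mathbb R^k$ identifies two antipodal points. It also says that a continuous map from the unit ball of $\mathbb R^k$ to $\mathbb R^k$ has a zero if it is odd on the boundary.

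## 3. PRICE SYSTEMS

A *price system with $k$ prices* consists of a nonempty compact convex set $P\subset\mathbb R^k$ and a real function

$$\psi(x,p)=\sum_{i\in I}\psi_i(x_i,p),\qquad x\in\mathbb X,\ p\in P,$$

that is convex in $x$, and concave and upper semicontinuous in $p$. Its *penalty* is $g(x):=\max_{p\in P}\psi(x,p)$. The usual exact penalty argument turns price systems into extensions.

**Proposition 1.** (Exact taxes) *Suppose a price system with $k$ prices has $g=0$ on $X$ and $g\ge\gamma d_X$ on $B$ for some $\gamma>0$. Then the game can be decoupled with $k$ variables.*

**Proof.** Fix $\Lambda$ and put $L^a(x,y):=L(x,y)-\langle a,x-y\rangle$. Let $\mu$ be a Lipschitz modulus of $L^a(x,\cdot)$ on $B$, valid for all $x\in B$ and $\|a\|_*\le\Lambda$. Take $c>\mu/\gamma$.

Player $i$ chooses $x_i\in B_i$ and pays $L_i(x)+c\psi_i(x_i,p)$. A coordinator chooses $p\in P$ and pays $-c\psi(x,p)$. The function (3) becomes

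$$K((x,p),(y,q))=L(x,y)+c\,[\psi(x,q)-\psi(y,p)],$$

so this is an extension. By (4), $(x,p)$ is an $a$-equilibrium iff

$$L^a(x,y)+cg(x)\le c\psi(y,p)\quad\text{for all }y\in B. \tag{5}$$

Suppose (5) holds. Its right side is nonpositive for $y\in X$. Taking $y\in X$ nearest to $x$ gives $(c\gamma-\mu)d_X(x)\le0$. Hence $x\in X$, and (2) follows.

Conversely, suppose $x\in X$ satisfies (2). Then $g(x)=0$, and $L^a(x,y)\le\mu d_X(y)\le cg(y)$ on $B$. The minimax theorem, applied to $c\psi(y,p)-L^a(x,y)$ on $B\times P$, yields a price $p$ satisfying (5). $\square$

The main task is to go the other way, from extensions to price systems. That requires a compactness property.

**Lemma 2.** (Limits of price systems) *Let $P^\nu\subset\mathbb R^k$ be nonempty compact convex sets. Let $\psi^\nu:\mathbb X\times P^\nu\to\mathbb R$ be separable, convex and $1$-Lipschitz in $x$, and concave in $p$, with $|\psi^\nu(0,\cdot)|\le M$. Then a subsequence of $g^\nu:=\sup_p\psi^\nu(\cdot,p)$ converges pointwise to the penalty of a price system with $k$ prices. That system is $1$-Lipschitz in $x$ and has $|\psi(0,\cdot)|\le M$.*

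**Proof.** We pass to subsequences freely. The $g^\nu$ are $1$-Lipschitz and bounded at $0$, so assume they converge pointwise to some $g$. Assume also that all $P^\nu$ have the same dimension $k'\le k$. If $k'=0$, then $g$ is separable and convex, and we are done.

Otherwise, by John's theorem, an affine change of the prices places $P^\nu$ between the balls of radii $1$ and $k'$ about the origin of $\mathbb R^{k'}$. By Blaschke's theorem we may assume that $P^\nu$ converges to a convex body $P$. (See [18] for both theorems.)

The concave functions $\psi^\nu(x,\cdot)$ are bounded in absolute value by $M+\|x\|$. They are therefore eventually equi-Lipschitz on each compact subset of $\operatorname{int}P$. By the Arzelà-Ascoli theorem, assume that $\psi^\nu\to\psi$ locally uniformly on $\mathbb X\times\operatorname{int}P$.

Extend $\psi$ to $P$ by $\psi(x,p):=\lim_{\theta\uparrow1}\psi(x,\theta p)$. The result is concave and upper semicontinuous in $p$ [16, Theorem 7.5]. Convexity in $x$ and both bounds survive pointwise limits. So does separability, which amounts to the identity

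$$\psi(x,p)-\psi(0,p)=\sum_i[\psi((x_i,0_{-i}),p)-\psi(0,p)].$$

Clearly $\psi(x,p)\le g(x)$. Given $x$, choose $p^\nu\in P^\nu$ with $\psi^\nu(x,p^\nu)\to g(x)$, and let $\bar p\in P$ be a cluster point. Concavity gives, in the limit,

$$\psi(x,\theta\bar p)\ge\theta g(x)+(1-\theta)\psi(x,0),\qquad 0<\theta<1.$$

Hence $\psi(x,\bar p)=g(x)$. $\square$

The next result is the key step. We mix a strongly driven equilibrium with a weakly driven one whose outcome points the opposite way. The mixture has outcome zero, so only its $k$ extra coordinates can vary. Convexity of $K$ ensures that it still detects violations of the constraint.

**Proposition 2.** (Extraction of prices) *Suppose $k$ variables confine play between $X$ and $Y$. Place the origin in $\operatorname{int}X$, and let $\|y\|\le R$ on $Y$. Then some price system with $k$ prices satisfies*

$$d_Y\le g\le d_X\quad\text{on }\mathbb X.$$

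*It can be taken $1$-Lipschitz in $x$, with $|\psi(0,\cdot)|\le2R$.*

**Proof.** Choose $t\in(0,1)$ so small that $-\frac t{1-t}Y\subseteq X$. Fix a positive integer $\Lambda$ and an extension satisfying (E1) and (E2). Put $c:=t\Lambda+\ell$ and $\varepsilon:=\ell/c$. For each $s\in X$, use (E1) to choose an incentive $a(s)$ with $\|a(s)\|_*\le\ell$, and an $a(s)$-equilibrium $e(s)$ with outcome $s$.

The convex set $Z^0:=\{p\in Z:\pi p=0\}$ has dimension at most $k$. For $p\in Z^0$ define

$$\psi^\Lambda(x,p):=\inf_{w\in Z}\Big\{\|x-\pi w\|-\tfrac1cK(p,w)\Big\}. \tag{6}$$

This function is concave in $p$. For each $p$ at which it is finite, it is convex and $1$-Lipschitz in $x$. It is then also separable, because both terms in (6) split over the components $w_j$ and $Z$ is a product.

*Upper estimate.* Lemma 1 gives $K(p,e(s))\ge-\langle a(s),s\rangle\ge-\ell R$. Taking $w=e(s)$, with $s\in X$ nearest to $x$, we get

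$$\psi^\Lambda(x,p)\le d_X(x)+\varepsilon R. \tag{7}$$

*Lower estimate.* Let $\|u\|_*\le1$. By (E2) there is a $(\Lambda u)$-equilibrium $z$ with $\pi z\in Y$. Set

$$s:=-\tfrac t{1-t}\,\pi z\in X,\qquad p(u):=tz+(1-t)e(s)\in Z^0,\qquad v:=\frac{t\Lambda u+(1-t)a(s)}c .$$

Then $\|v\|_*\le1$ and $\|v-u\|_*\le2\varepsilon$. Use convexity of $K(\cdot,w)$, inequality (4), and $\sigma_Y\ge0$. For every $w\in Z$ they give

$$\begin{aligned}K(p(u),w)&\le t\Lambda\langle u,\pi z-\pi w\rangle+(1-t)\langle a(s),s-\pi w\rangle\\&\le c\,[\sigma_Y(u)+\varepsilon R-\langle v,\pi w\rangle].\end{aligned}$$

Since $\|x-\pi w\|\ge\langle v,x-\pi w\rangle$, it follows that

$$\psi^\Lambda(x,p(u))\ge\langle u,x\rangle-\sigma_Y(u)-\varepsilon(R+2\|x\|). \tag{8}$$

*Passage to the limit.* Let $u$ run through a finite $(1/\Lambda)$-net of the dual unit ball, and let $P^\Lambda$ be the convex hull of the points $p(u)$. By (7), (8) and concavity, $\psi^\Lambda$ is finite on $\mathbb X\times P^\Lambda$, and $|\psi^\Lambda(0,\cdot)|\le2R$ there. Now $\varepsilon\to0$ as $\Lambda\to\infty$, and

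$$d_Y(x)=\max_{\|u\|_*\le1}\{\langle u,x\rangle-\sigma_Y(u)\}.$$

Hence the limiting penalty furnished by Lemma 2 lies between $d_Y$ and $d_X$. $\square$

**Theorem 1.** (Decoupling is pricing) *For a convex body $X$ and an integer $k\ge0$, these statements are equivalent:*

- (a) *some convex-concave game with feasible set $X$ can be decoupled with $k$ variables;*
- (b) *$k$ variables confine play between $X$ and $X$;*
- (c) *$d_X$ is the penalty of a price system with $k$ prices;*
- (d) *every convex-concave game with feasible set $X$ can be decoupled with $k$ variables.*

**Proof.** (a) $\Rightarrow$ (b). Let $\ell$ be a Lipschitz modulus of $L(x,\cdot)$ near $B$, valid for all $x\in B$. Given $x\in X$, let $-a$ be a supergradient of $L(x,\cdot)$ at $x$. Then $\|a\|_*\le\ell$ and (2) holds. So the extension that Definition 1 provides for the bound $\max\{\Lambda,\ell\}$ satisfies (E1). It satisfies (E2) because normalized equilibria exist.

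(b) $\Rightarrow$ (c) is Proposition 2, and (c) $\Rightarrow$ (d) is Proposition 1. For (d) $\Rightarrow$ (a), take zero costs. $\square$

The least such $k$ is the *price dimension* $\kappa(X)$. Three **remarks** will be used below.

- To prove $\kappa(X)\le k$, it suffices to verify the hypothesis of Proposition 1 on any one product $B\supseteq X$.
- Consequently, $\kappa$ is unchanged by invertible linear maps of the individual spaces $\mathbb X_i$. Also, it cannot increase when several players are merged into one.
- Let $X=\{x\in B:f(x)\le0\}$ with $f$ convex and $f(x^0)<0$ for some $x^0\in B$. Moving from $x$ towards $x^0$ shows that $\max\{f,0\}\ge\gamma d_X$ on $B$ for some $\gamma>0$.

**Proposition 3.** (Upper bounds)

- *Every convex body has $\kappa(X)\le N-m$.*
- *Let $X=\{x^TQx\le1\}$ with $Q=D+U^TU$ positive definite. Suppose $D$ is positive semidefinite and block diagonal with respect to the players, and $U$ has $r$ rows. Then $\kappa(X)\le r+1$.*

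**Proof.** Say $n_1=m$. Let $P$ be the product of the unit balls of $\mathbb X_i$, $i\ne1$, and put

$$\psi(x,p):=\langle p,x_{-1}\rangle+\min_{y\in X}\{|x_1-y_1|-\langle p,y_{-1}\rangle\}. \tag{9}$$

This is a price system with $N-m$ prices. By the minimax theorem its penalty is $d_X$.

For the second claim, let $\rho:=\max_{x\in B}|Ux|$ and $P:=\{(s,u):0\le s\le1,\ |u|\le\rho s\}$. Put

$$\psi(x,(s,u)):=s(x^TDx-1)+2\langle u,Ux\rangle-|u|^2/s,$$

the last term being zero at $s=0$. For $x\in B$ the maximum over $u$ occurs at $u=sUx$. So $g(x)=\max\{x^TQx-1,0\}$ on $B$, and the remarks apply. $\square$

Formula (9) is finite and convex-concave for all $x$ and $p$. The algorithms of [7] therefore apply to the resulting extension, and the prediction of individual strategies splits by player. The next section shows that, in general, no smaller extension exists.

## 4. LOWER BOUNDS

We first record two properties shared by all price systems.

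**Lemma 3.** (Supporting prices and flatness)

- *If $u\in\partial g(x)$, then some $p\in P$ satisfies $\psi(y,p)\ge g(x)+\langle u,y-x\rangle$ for all $y$.*
- *If $\psi(\cdot,p)$ is affine on a convex set $F$, then it is affine on $\prod_i\mathrm{pr}_iF$.*

**Proof.** Apply the minimax theorem to $\psi(y,p)-\langle u,y\rangle$, with $y$ in a closed ball about $x$. This yields a price for which the inequality holds on the ball. Equality holds at $y=x$, so convexity extends the inequality to all $y$.

For the second claim, each $\psi_i(\cdot,p)$ is convex along any segment in $F$, while their sum is affine. Hence each is affine along that segment. Every segment in $\mathrm{pr}_iF$ is the projection of one in $F$. $\square$

**Theorem 2.** (Typical constraints) *A convex body has $\kappa(X)=0$ iff it is a product of individual strategy sets. The convex bodies with $\kappa(X)=N-m$ form an open dense set in the Hausdorff metric.*

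**Proof.** By Theorem 1, $\kappa(X)=0$ iff $d_X$ is separable. This holds for products. Conversely, the set of minimizers of a separable function is a product.

*Openness.* Let convex bodies $X^\nu$ with $\kappa(X^\nu)\le k$ converge to a convex body $X$. They eventually share an interior point and a bound $R$. Proposition 2 and Lemma 2 then show that $d_X=\lim d_{X^\nu}$ is the penalty of a system with $k$ prices. So the set $\{\kappa\le N-m-1\}$ is closed.

*Density.* Polytopes are dense. Take one, and a face $F$ of dimension $m$. After an arbitrarily small rotation, the direction space of $F$ projects onto every $\mathbb X_i$. Indeed, since $m\ge n_i$, the rotations for which this fails at $i$ form a proper analytic subset of the connected group $SO(N)$.

Let $X$ be the rotated polytope, $x$ a relative interior point of $F$, and $\psi$ a system with $k$ prices and penalty $d_X$. The set $P^0:=\{p:\psi(x,p)=0\}$ of maximizing prices is convex. For $p\in P^0$, the convex function $\psi(\cdot,p)$ is nonpositive on $F$ and zero at $x$, hence zero on $F$. By Lemma 3 it is affine on $\prod_i\mathrm{pr}_iF$, which is a neighborhood of $x$ independent of $p$. Thus

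$$\psi(x+h,p)=\langle u(p),h\rangle\quad\text{for all small }h\text{ and all }p\in P^0.$$

Concavity in $p$, applied at both $h$ and $-h$, shows that $u(\cdot)$ is affine on $P^0$. By Lemma 3 again, $\partial d_X(x)\subseteq u(P^0)$. But $\partial d_X(x)$ is the normal cone at $x$ intersected with the dual unit ball, and has dimension $N-m$. Hence $k\ge N-m$. $\square$

A polytope has many defining inequalities, so this argument does not yet separate prices from multipliers. To treat a single smooth inequality, and to allow large violations, we use topology.

Suppose $X=-X$. For signs $\epsilon\in\{-1,1\}^I$, write $\epsilon x:=(\epsilon_ix_i)$, and define the *reflection hull*

$$X^\#:=\operatorname{conv}\{\epsilon x:x\in X,\ \epsilon\in\{-1,1\}^I\}.$$

It can be far larger than $X$.

**Theorem 3.** (Antipodal obstruction) *Let $X=-X$, and suppose $k$ variables confine play between $X$ and $Y$.*

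- (a) *Let $H\subseteq\mathbb X$ be a linear subspace of codimension $j\ge0$. Every continuous odd map $\varphi:S^{k+j}\to X^\#$ takes a value in $Y\cap H$.*
- (b) *Let $\varphi$ map the closed unit ball of $\mathbb R^k$ continuously into $\prod_i\mathrm{pr}_iX$. Suppose that on the boundary it is odd, with values in $X^\#$. Then $\varphi$ takes a value in $Y$.*

**Proof.** Take the price system of Proposition 2. For fixed $p$, the function $\psi(x,p)+\psi(-x,p)$ is convex in $x$ and nonpositive on $X$. By separability it is invariant under all reflections $x\mapsto\epsilon x$. Therefore

$$\psi(h,p)+\psi(-h,p)\le0\quad\text{for all }h\in X^\#,\ p\in P. \tag{10}$$

(a) Suppose not, and put $S':=\varphi^{-1}(H)$. Since $g\ge d_Y$, the open sets $\{\theta:\psi(\varphi(\theta),p)>0\}$, $p\in P$, cover $S'$. Add the complement of $S'$, labelled by an arbitrary price, to obtain an open cover of the sphere. Average the labels by a partition of unity subordinate to a finite subcover. By concavity, this gives a continuous map $p(\cdot)$ into $P$ with

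$$\psi(\varphi(\theta),p(\theta))>0 \tag{11}$$

for all $\theta\in S'$.

Apply the Borsuk-Ulam theorem to the pair consisting of $p(\theta)$ and the projection of $\varphi(\theta)$ on $H^\perp$. As $\varphi$ is odd, we obtain $\pm\theta\in S'$ with $p(\theta)=p(-\theta)$. Then (11) contradicts (10).

(b) Lemma 3, with $x=0$ and $u=0$, gives a price $p^0$ such that $\psi(\cdot,p^0)\ge0$. This function vanishes on $X$. By flatness it vanishes on $\prod_i\mathrm{pr}_iX$.

Suppose $\varphi$ misses $Y$. As before, some continuous $p(\cdot)$ satisfies (11) on the whole ball. In particular $p(\theta)\ne p^0$, which is already absurd if $k=0$. Otherwise let $\xi(\theta)$ be the unit vector in the direction $p(\theta)-p^0$.

Some boundary point has $\xi(\theta)=\xi(-\theta)$. If not, the maps $\xi(\theta)-s\xi(-\theta)$, $0\le s\le1$, would deform $\xi$ on the boundary into an odd map without meeting zero. That odd map would extend to the ball without zeros, contrary to the Borsuk-Ulam theorem.

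So one of $p(\theta)$, $p(-\theta)$ lies on the segment from $p^0$ to the other, and differs from $p^0$. By concavity, that price makes $\psi$ positive at both $\varphi(\theta)$ and $-\varphi(\theta)$. This contradicts (10). $\square$

For the rest of this section, let

$$X=\{x:x^TQx\le1\},\qquad Q\text{ positive definite},\qquad C:=Q^{-1}.$$

Let $C_0$ be the block diagonal part of $C$. Denote by $\lambda_1\le\dots\le\lambda_N$ the eigenvalues of $\Gamma:=C_0^{-1/2}CC_0^{-1/2}$, with orthonormal eigenvectors $v_1,\dots,v_N$.

**Theorem 4.** (Accuracy with $k$ variables) *Let $0\le k<N$ and $\alpha\ge1$.*

- *If $k$ variables confine play between $X$ and $\alpha X$, then $\alpha^2\ge1/\lambda_{k+1}$.*
- *If $\alpha^2\ge\lambda_N/\lambda_{k+1}$, then $k+1$ variables confine play between $X$ and $\alpha X$.*

**Proof.** A maximum over signs is at least the average, so

$$\sigma_{X^\#}(w)^2=\max_\epsilon\,(\epsilon w)^TC(\epsilon w)\ge w^TC_0w.$$

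Consequently,

$$C_0^{1/2}v\in X^\#\quad\text{whenever }|v|\le1. \tag{12}$$

Let $v$ range over the unit sphere in the span of $v_1,\dots,v_{k+1}$, and put $h=C_0^{1/2}v$. Then $h^TQh=v^T\Gamma^{-1}v\ge1/\lambda_{k+1}$. By Theorem 3(a) with $j=0$, one such $h$ lies in $\alpha X$. This proves the first claim.

For the second, put

$$Q':=C_0^{-1/2}\Big[\lambda_N^{-1}\mathrm{Id}+\sum_{j\le k}(\lambda_j^{-1}-\lambda_N^{-1})v_jv_j^T\Big]C_0^{-1/2}.$$

Comparison of eigenvalues gives $Q'\preceq Q\preceq\alpha^2Q'$. Thus $X':=\{x^TQ'x\le1\}$ lies between $X$ and $\alpha X$. By Proposition 3, $\kappa(X')\le k+1$. $\square$

For $\alpha=1$, the first claim says that $\kappa(X)$ is at least the number of positive eigenvalues of $Q-C_0^{-1}$. With scalar players, this is the count by which Guttman [8] bounds the rank of $U$ in a decomposition $Q=D+U^TU$. Here it applies to all extensions, quadratic or not.

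The main example now follows. Choose linear maps $A_i:\mathbb R^m\to\mathbb X_i$ with $A_iA_i^T=\mathrm{Id}$, for instance coordinate projections. Stack them into an $N\times m$ matrix $A$.

**Theorem 5.** (One quadratic inequality needs $N-m$ variables) *For $\delta>0$ let*

$$X=\{x:x^T(AA^T+\delta\,\mathrm{Id})^{-1}x\le1\}.$$

*Then $\kappa(X)=N-m$. Moreover, if $1\le\alpha<\sqrt{1+1/\delta}$, then fewer than $N-m$ variables cannot confine play between $X$ and $\alpha X$.*

**Proof.** Here $C_0=(1+\delta)\mathrm{Id}$, and $A$ has rank $m$. Therefore

$$\lambda_1=\dots=\lambda_{N-m}=\frac\delta{1+\delta}.$$

Apply Theorem 4 and Proposition 3. $\square$

Small $\delta$ defeats any prescribed factor $\alpha$. Large $\delta$ gives ellipsoids arbitrarily close in shape to a ball that still have price dimension $N-m$. The ball itself has price dimension $1$.

**Theorem 6.** (Two players) *If $I=\{1,2\}$ and $r:=\operatorname{rank}Q_{12}$, then*

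$$\kappa(X)=\min\{r+1,\,n_1,\,n_2\}.$$

**Proof.** The identity $Q_{11}C_{12}+Q_{12}C_{22}=0$ shows that $C_{12}$ has rank $r$. Change individual coordinates so that $C_0=\mathrm{Id}$. Take a singular value decomposition

$$C_{12}=\sum_{j=1}^r s_jb_jc_j^T,\qquad 0<s_j<1.$$

On the plane spanned by $(b_j,0)$ and $(0,c_j)$, the matrix $Q$ equals

$$\frac1{1+s_j}\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{s_j}{1-s_j^2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

On the orthogonal complement of these planes it is the identity. So Proposition 3 gives both $\kappa(X)\le r+1$ and $\kappa(X)\le\min\{n_1,n_2\}$.

The vectors $f_j:=(b_j,-c_j)/\sqrt2$ are eigenvectors of $\Gamma=C$ with eigenvalues $1-s_j<1$. Theorem 4 gives $\kappa(X)\ge r$. This settles the case $r=\min\{n_1,n_2\}$.

Otherwise choose a unit vector $b_0$ orthogonal to all $b_j$, and a unit vector $c_0$ orthogonal to all $c_j$. Put $f_0:=(b_0,-c_0)/\sqrt2$. On the unit ball of $\mathbb R^r$ define

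$$\varphi(\theta):=\sum_{j=1}^r\theta_jf_j+\sqrt{2(1-|\theta|^2)}\,f_0 .$$

Each player's component has squared length $1-|\theta|^2/2\le1$. It thus lies in $\mathrm{pr}_iX$, which is the unit ball of $\mathbb X_i$. On the boundary, $\varphi$ is odd and has values in $X^\#$ by (12). Yet

$$\varphi(\theta)^TQ\varphi(\theta)=\sum_{j=1}^r\frac{\theta_j^2}{1-s_j}+2(1-|\theta|^2)>1$$

throughout the ball. Theorem 3(b), with $Y=X$, shows that $r$ variables do not suffice. $\square$

**Corollary.** (Almost all ellipsoids) *For any number of players and Lebesgue almost every positive definite $Q$, one has $\kappa(X)\ge(N-m)/2$. If $m\ge N/2$, then $\kappa(X)=N-m$ for almost every such $Q$.*

**Proof.** Form two groups by assigning each player in turn to the group of smaller current dimension. The final dimensions differ by at most $m$, so both are at least $(N-m)/2$. If $m\ge N/2$, instead let a largest player form one group alone.

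For almost every $Q$, the block linking the groups has full rank. Merge each group into one player, and apply Theorem 6 and Proposition 3. $\square$

For three or more players we do not have an exact formula covering every ellipsoid.

## 5. EXAMPLES OF COUPLING CONSTRAINTS

The first example shows when ordinary multipliers suffice. The other two concern familiar constraints for which they do not. In those two there are $n\ge2$ players, each choosing one real number.

**Example 1:** (Shared resources) *Let a convex body $X$ be cut out of $B$ by $k$ inequalities $f_j(x)\le0$. Suppose each $f_j$ is finite, convex and separable on $\mathbb X$, and that all are negative at some point of $B$. Then $\kappa(X)\le k$.*

**Proof.** Take $\psi(x,p)=\sum_jp_jf_j(x)$ and $P=[0,1]^k$. Apply the remarks after Theorem 1 with $f=\max_jf_j$. $\square$

**Example 2:** (A cap on dispersion) *Let $\bar x$ be the mean of the $x_i$, and put*

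$$V(x):=\sum_i(x_i-\bar x)^2,\qquad X(s):=\{x\in[-1,1]^n:V(x)\le s\},\quad s>0.$$

*Let $0\le k<n$. If $k$ variables confine play between $X(s)$ and $X(\tau)$, then*

$$\tau\ge n-k-1.$$

*Conversely, $k$ variables suffice for $\tau=n-k+sn/(n-k)$. For $s<1$ one has $\kappa(X(s))=n-1$.*

Thus, when the desired cap $s$ is small, each extra variable lowers the enforceable cap by only about one unit.

**Proof.** Since $(1,\dots,1)\in X(s)$, the reflection hull is the whole cube. We use the sphere of sign functions of Hobby and Rice [9]. Given $\theta=(\theta_0,\dots,\theta_{k+1})\in S^{k+1}$, divide $[0,n]$ into consecutive intervals of lengths $n\theta_j^2$. Give the $j$-th interval the sign of $\theta_j$. Let $\varphi_i(\theta)$ be the integral of this sign function over $[i-1,i]$.

The map $\varphi$ is continuous and odd, with values in the cube. At most $k+1$ of its coordinates differ from $\pm1$. By Theorem 3(a), some value of $\varphi$ lies in $X(\tau)$ and has mean zero. Its dispersion is at least $n-k-1$.

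For the converse, let $Ux:=(x_i-\bar x)_{i\le k}$ and

$$X':=\{x\in[-1,1]^n:|Ux|\le\sqrt s\}\supseteq X(s).$$

The system $\psi(x,p)=\langle p,Ux\rangle-\sqrt s\,|p|$, with $|p|\le1$, shows that $\kappa(X')\le k$. For $x\in X'$, let $\mu$ be the mean of the last $n-k$ coordinates. Then $(n-k)|\mu-\bar x|\le\sqrt{ks}$, and so

$$V(x)\le s+\sum_{i>k}(x_i-\mu)^2+(n-k)(\mu-\bar x)^2\le s+(n-k)+\frac{ks}{n-k}.$$

The last assertion follows from the lower bound and Proposition 3. $\square$

**Example 3:** (Losses in a network) *Let the players be the nodes of a connected graph with positive edge weights $c_{ij}$. Let $c_i\ge0$ be node weights, not all zero, and put*

$$X=\Big\{x:\sum_{\text{edges }ij}c_{ij}(x_i-x_j)^2+\sum_ic_ix_i^2\le1\Big\}.$$

*Then $\kappa(X)=n-1$, however sparse the graph and however small the edge weights.*

This parallels Reiersøl's theorem that a positive definite $n\times n$ matrix with entrywise positive inverse needs $n-1$ common factors; see [13].

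**Proof.** The matrix $Q$ is positive definite and irreducible, with nonpositive off-diagonal entries. Write $Q=\rho\,\mathrm{Id}-W$, where $\rho$ is its largest eigenvalue. Then $W$ is entrywise nonnegative and irreducible, with spectral radius below $\rho$. The Neumann series shows that all entries of $C=Q^{-1}$ are positive.

Consider the $(n-2)$-dimensional sphere

$$\Sigma:=\Big\{h:h^TQh=1,\ \sum_i(Qh)_i=0\Big\}.$$

We claim that $\Sigma\subset\operatorname{int}X^\#$. Otherwise some $h\in\Sigma$ lies on the boundary of $X^\#$. A hyperplane supporting $X^\#$ at $h$ also supports $X$, so it has outer normal $w:=Qh$. Hence $\sigma_{X^\#}(w)=\langle w,h\rangle=1$.

But $w$ is nonzero with zero sum, so it has entries of both signs. Choosing $\epsilon$ with $\epsilon w\ge0$ gives

$$\sigma_{X^\#}(w)^2\ge(\epsilon w)^TC(\epsilon w)>w^TCw=1,$$

a contradiction.

A slight dilation of $\Sigma$ therefore lies in $X^\#$ and misses $X$. By Theorem 3(a), $n-2$ variables do not suffice. By Proposition 3, $n-1$ do. $\square$
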